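# Buffered Stochastic Gradient MCMC without Identifiability: Posterior Error Bounds for Hidden Markov and Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient MCMC for state space models evaluates gradients on short subsequences padded with a buffer of $B$ observations. Existing error bounds grow with the series length $T$ and call for buffers of order $\log T$. We bound the error that buffering causes in the posterior itself. We treat well-specified stationary models of two kinds: strongly mixing finite-state hidden Markov models (HMMs) with positive marginal density, and uniformly stable linear Gaussian models with bounded parameters and nondegenerate observation noise. When each subsequence is conditioned on its left buffer, the target of the sampler is within $CD\rho^B$ of the posterior in expected total variation, where $\rho<1$ and $D$ is a metric dimension of the model. This holds for every prior when the true parameter is drawn from it, and at a fixed parameter under a prior mass condition. It needs no identifiability or asymptotic normality. For finite-alphabet HMMs and linear Gaussian models, $D$ does not depend on $T$, so a constant buffer suffices. The usual two-sided estimator, in contrast, can require a buffer of order $\log T$. The proof uses a Turán-type inequality for matrix products. It also shows that the relative entropy between two $K$-state HMMs in our class is comparable to $T$ times that of $2K-1$ consecutive observations.

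## 1 Introduction

A likelihood gradient in a state space model (SSM) costs a pass over the whole series. Stochastic gradient MCMC (SGMCMC) [23] avoids such passes by subsampling. Ma, Foti and Fox [18] and Aicher, Ma, Foti and Fox [2] adapted it to SSMs by passing messages over a subsequence of length $S$ and a buffer of length $B$. For HMMs and linear Gaussian SSMs (LGSSMs), the bounds of [2] on the gradient error have order $(T/S)\rho^B$. Aicher et al. [3] extend them to log-concave nonlinear models.

A user of the sampler needs to know how far its target is from the posterior. The gradient bounds suggest that the buffer must grow with $T$. For a regular model one might hope to do better through asymptotic normality [6]. But SSMs are often not regular. They are fitted with more states than the data need, different parameters give the same law, and the Fisher information is singular. The posterior may then have several modes or lie along an algebraic variety. A small gradient error can move its mass a long way.

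In this work we show that, for a suitable estimator and well-specified data, the required buffer is governed by the dimension of the model. For the two classes defined in Section 2.1, we prove the following.

1. Conditioning each subsequence on its left buffer changes the posterior by at most $CD\rho^B$ in expected total variation (Theorem 1). The constants do not depend on $T$, on $S$, on the prior, or on the HMM emission family. The bound holds on average over any prior, and at a fixed parameter under a prior mass condition.
2. The dimension $D$ is bounded for finite-alphabet HMMs, for Gaussian HMMs with bounded means and a known common covariance, and for LGSSMs. It is $O(\log T)$ for Gaussian HMMs with unknown means and covariances in compact sets, so a buffer of order $\log\log T$ suffices there (Corollary 1). Overfitted models are included.
3. The relative entropy between two series of length $T$ is comparable to $T$ times that between two windows of a fixed length (Theorem 2).
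4. The choice of estimator matters. In an explicit unidentifiable four-state HMM, the estimator of [2] needs a buffer of order $\log T$ (Theorem 3).

The main step is a *relative* form of exponential forgetting. Classical results [9, 13, 17] say that truncating the past of one model changes its predictions by $O(\rho^B)$. We show that the truncation errors of two models differ by $O(\rho^B h)$, where $h$ is the Hellinger distance between their laws on a short window. This holds however far apart their parameters are.

The approximate likelihood we use goes back to Azzalini [5] and Vecchia [21]. Related block likelihoods for identifiable SSMs are studied in [4, 19]. It is classical that a finite window determines the law of an HMM [8, 16], and Theorem 2 is a quantitative form of this fact. The closest inequality we know is due to Abraham, Gassiat and Naulet [1], who treat two states and a finite alphabet on part of the parameter space. Gassiat and Rousseau [14] study concentration of the exact posterior in overfitted HMMs. Our proofs borrow Hankel matrices from automata theory [10] and testing arguments from [7, 15].

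Section 2 gives background and Section 3 defines the estimator. Section 4 proves the error bounds, and Section 5 applies them. Proofs of the lemmas are in the Supplement.

## 2 Background

### 2.1 Two Classes of State Space Models

All models are stationary, and $p_\theta$ denotes the density of any number of consecutive observations. Fix $\kappa\ge2$.

**HMMs.** The latent chain $z_t$ has $K\ge2$ states, transition matrix $\Pi$ and stationary law $\mu$, with
$$\kappa^{-1}\mu(z')\le \Pi(z,z')\le\kappa\,\mu(z').\tag{1}$$
The strong mixing condition used in [2] implies (1) for some $\kappa$. The emission densities $g_z$ are taken with respect to a common measure on any measurable space $\mathcal Y$. We require only that $p_\theta(y)=\sum_z\mu(z)g_z(y)>0$ for all $y$. Emissions may coincide, $\Pi$ may be singular, and states may have zero probability. For this class, put $\ell=2K-1$.

**LGSSMs.** Here $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$ satisfy
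$$x_t=Ax_{t-1}+\mathcal N(0,Q),\qquad y_t=Hx_t+\mathcal N(0,R).$$
We assume $\|A\|_2\le1-1/\kappa$ and $\|H\|_2,\|Q\|_2,\|R\|_2,\|R^{-1}\|_2\le\kappa$. Neither observability nor controllability is required. For this class, put $\ell=2n+1$.

Throughout, $c$ and $C$ denote positive constants that may change between lines. They depend only on $(K,\kappa)$ or $(n,m,\kappa)$, and on the chosen decay rate. We write $\asymp$ for equality up to constant factors.

### 2.2 Buffered Stochastic Gradients

Partition $\{1,\dots,T\}$ into $J$ intervals of length $S$, the last possibly shorter. Draw one interval $\mathcal S$ uniformly. Let $\mathcal S^*$ extend it by $B$ points on each side, within $\{1,\dots,T\}$. With $u_t$ the latent state, the estimator of [2] for the loglikelihood gradient is
$$\tilde g(\theta)=J\sum_{t\in\mathcal S}\mathbb E_\theta\big[\nabla\log p_\theta(y_t,u_t\mid u_{t-1})\,\big|\,y_{\mathcal S^*}\big].\tag{2}$$
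SGMCMC uses this estimate, together with the gradient of the log prior, as the drift of a discretized Langevin diffusion.

## 3 General Framework

### 3.1 A Conditional Gradient Estimate

Let $\mathcal L$ consist of the $B$ points preceding $\mathcal S$, or all preceding points if there are fewer. We use
$$\hat g(\theta)=J\big[\nabla\log p_\theta(y_{\mathcal L\cup\mathcal S})-\nabla\log p_\theta(y_{\mathcal L})\big].\tag{3}$$
Each term is given by Fisher's identity on a short window, including the contribution of the stationary initial law. The cost is $O(S+B)$, as for (2).

The estimate (3) is unbiased for $\nabla\log q_\theta(y)$, where
$$q_\theta(y)=\prod_{\mathcal S}p_\theta(y_{\mathcal S}\mid y_{\mathcal L})=\prod_{t=1}^Tp_\theta(y_t\mid y_{t-k_t:t-1}),\qquad \min(B,t-1)\le k_t\le t-1.\tag{4}$$
Let $\pi$ be a prior on a measurably parametrized subset $\Theta$ of one class. The posterior and the target of the sampler are
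$$\pi_T(d\theta)\propto p_\theta(y)\pi(d\theta),\qquad \tilde\pi_T(d\theta)\propto q_\theta(y)\pi(d\theta).$$
Their distance is the error due to buffering. It is separate from the errors due to the stepsize and to finite running time, which we do not study. Our bounds on it need no differentiability. Writing
$$\Delta(\theta)=\log q_\theta(y)-\log p_\theta(y),$$
we have $\tilde\pi_T\propto e^{\Delta}\pi_T$.

### 3.2 Window Distance and Dimension

Let $\mathrm{KL}_j(\theta,\theta')$ be the relative entropy of the law of $y_{1:j}$ under $\theta$ with respect to that under $\theta'$. Define
$$h(\theta,\theta')^2=\int\Big(\sqrt{p_\theta(y_{1:\ell})}-\sqrt{p_{\theta'}(y_{1:\ell})}\Big)^2.$$
Then $h$ is a pseudometric and $h^2\le\min(2,\mathrm{KL}_\ell)$.

Given $D\ge1$, put $r=\sqrt{D/T}$. We say that $\Theta$ has *dimension at most $D$ at length $T$* if the class contains a finite set $\mathcal N$ such that every $\theta\in\Theta$ is within distance $r$ of $\mathcal N$ and
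$$\#\{\theta'\in\mathcal N:h(\theta,\theta')\le xr\}\le e^{Dx}\qquad\text{for all }x\ge1.\tag{5}$$
This is a version of the metric dimension in [7].

## 4 Posterior Error Bounds

Our main result is the following.

**Theorem 1.** *For either class there are $C<\infty$ and $\rho<1$ such that the following holds. Let $T\ge\ell$, $S\ge1$ and $B\ge0$. Let $\Theta$ have dimension at most $D$ at length $T$, and let $\pi$ be any prior on $\Theta$.*

*(a) If $\theta^*\sim\pi$ and $y\sim p_{\theta^*}$, then*
$$\mathbb E\,\|\tilde\pi_T-\pi_T\|_{TV}\le CD\rho^B.\tag{6}$$

*(b) The same bound holds for $y\sim p_{\theta^*}$ at any fixed $\theta^*\in\Theta$ satisfying*
$$\pi\{h(\theta^*,\cdot)\le xr\}\le e^{Dx}\eta^{-D}\,\pi\{\mathrm{KL}_\ell(\theta^*,\cdot)\le\eta^2/T\}\quad\text{for all }0<\eta\le1\le x.\tag{7}$$

*For HMMs, any $\rho\in(1-\kappa^{-2},1)$ may be used.*

Thus accuracy $\epsilon$ needs only $B=O(\log(D/\epsilon))$. Our second result compares a long series with one short window.

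**Theorem 2.** *For any $\theta,\theta'$ in the same class and all $T\ge\ell$,*
$$c\,T\,\mathrm{KL}_\ell(\theta,\theta')\le \mathrm{KL}_T(\theta,\theta')\le C\,T\,\mathrm{KL}_\ell(\theta,\theta').$$

Section 4.1 shows that a matrix product is controlled by its values on short words. Section 4.2 deduces relative forgetting, and Section 4.3 proves the theorems.

### 4.1 Extrapolation from Short Words

Consider functions on the finite words over an arbitrary alphabet, including the empty word. A function $F$ has *rank at most $n$* if $F(uv)=\langle a(u),b(v)\rangle$ for some maps $a,b$ into $\mathbb R^n$. A positive function $G$ is *$\Lambda$-multiplicative* if
$$\Lambda^{-1}G(u)G(v)\le G(uv)\le\Lambda\, G(u)G(v).$$

**Lemma 1.** *Let $F$ have rank at most $n$, let $G$ be $\Lambda$-multiplicative, and suppose $F/G$ is bounded. With $\gamma=16n^2\log(2n\Lambda^2)$, every word $w$ satisfies*
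$$\frac{|F(w)|}{G(w)}\le(1+|w|)^\gamma\sup_{|v|<n}\frac{|F(v)|}{G(v)}.$$

The bound on $F/G$ does not appear in the conclusion. This is what converts absolute error bounds into relative ones. For one letter, Lemma 1 is an inequality for exponential sums of the type proved by Turán [20]. For general emissions we need a version in mean square.

**Lemma 2.** *Let $F(y_1\cdots y_m)=a^\top A(y_1)\cdots A(y_m)b$, with $A(\cdot)$ a bounded measurable $n\times n$ matrix function. Let $G$ be measurable and $\Lambda$-multiplicative, with $\Lambda^{-1}\le G\le\Lambda$ on single letters, and suppose $F/G$ is bounded. Let $\nu$ be a probability measure. Let $P$ be a law on $\mathcal Y^m$ under which each letter, given the preceding ones, has law at most $\kappa\nu$. Then*
$$\|F/G\|_{L^2(P)}\le C(n,\Lambda,\kappa)\,(1+m)^{\gamma+n}\max_{j<n}\|F\|_{L^2(\nu^{\otimes j})}.$$

### 4.2 Relative Forgetting

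In Lemmas 3–5, $h=h(\theta,\theta')$. For $k\ge1$, the effect of one more past observation on a prediction is
$$\delta_k^\theta=\log p_\theta(y_0\mid y_{-k:-1})-\log p_\theta(y_0\mid y_{-k+1:-1}).$$

**Lemma 3.** *For HMMs $\theta,\theta'$ and any $\rho\in(1-\kappa^{-2},1)$, the function $v_k=\delta_k^{\theta'}-\delta_k^\theta$ satisfies*
$$|v_k|\le C\rho^k,\qquad \mathbb E_\theta v_k^2\le C\rho^{2k}h^2,\qquad |\mathbb E_\theta v_k|\le C\rho^kh^2.$$

**Lemma 4.** *There is $a_1<1$ such that the autocovariances of any two LGSSMs satisfy $\|\Gamma_k^\theta-\Gamma_k^{\theta'}\|\le Ca_1^kh$ for all $k\ge0$. Moreover, $\mathrm{KL}_T\asymp Th^2$ for $T\ge\ell$.*

These bounds control differences of $\Delta$, although $\Delta$ itself may have order $T$.

**Lemma 5.** *For either class there is $\varepsilon=C\rho^B$, with $\rho$ as in Theorem 1, such that all $\theta,\theta'$ satisfy*
$$\mathbb E_\theta\exp\big(|\Delta(\theta')-\Delta(\theta)|/\varepsilon\big)\le2e^{Th^2}.$$

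The last ingredient is an estimator with values in the net.

**Lemma 6.** *Under the assumptions of Theorem 1, there are a constant $x_0$, depending only on the class, and an estimator $\hat\theta(y)\in\mathcal N$ such that*
$$\mathbb P_\theta\{h(\hat\theta,\theta)>xr\}\le e^{-cDx^2}\qquad\text{for all }\theta\in\Theta,\ x\ge x_0.$$
*Also, any two HMMs satisfy $\mathrm{KL}_T(\theta,\theta')\ge cTh(\theta,\theta')^2$ for $T\ge\ell$.*

### 4.3 Proof of Main Theorems

**Proof of Theorem 2.** For LGSSMs, apply Lemma 4 at lengths $T$ and $\ell$. For HMMs we may assume $\mathrm{KL}_1<\infty$, since otherwise all terms are infinite. The chain rule gives
$$\mathrm{KL}_T=T\,\mathrm{KL}_1-\sum_{k=1}^{T-1}(T-k)\,\mathbb E_\theta v_k.$$
By Lemma 3, $|\mathrm{KL}_T-T\,\mathrm{KL}_1|\le CTh^2$. Both $\mathrm{KL}_1$ and $h^2$ are at most $\mathrm{KL}_\ell$, so the upper bound follows. Using the same estimate at lengths $\ell$ and $T$, and then Lemma 6,
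$$T\,\mathrm{KL}_\ell\le \ell\,T\,\mathrm{KL}_1+CTh^2\le\ell\,\mathrm{KL}_T+CTh^2\le C\,\mathrm{KL}_T.\qquad\square$$

**Proof of Theorem 1.** Given $(\theta^*,y)$, draw $\theta'\sim\pi_T$ and put $X=\Delta(\theta')-\Delta(\theta^*)$. Any positive integrable $f$ satisfies $\frac12\mathbb E|f/\mathbb Ef-1|\le\mathbb E|f-1|$. Applying this under $\pi_T$ with $f=e^X$ gives
$$\mathbb E\|\tilde\pi_T-\pi_T\|_{TV}\le\mathbb Ee^{|X|}-1.$$
It suffices to prove
$$\mathbb P\{|X|>CD\varepsilon x^2\}\le Ce^{-cx^2}\qquad(x\ge x_0),\tag{8}$$
where we take $x_0\ge1$. Indeed, (8) gives $\mathbb Ee^{|X|/\beta}\le2$ with $\beta=C_1D\varepsilon$ and $C_1$ large. If $\beta\le1$, Jensen's inequality gives $\mathbb Ee^{|X|}\le2^\beta\le1+\beta$. If $\beta>1$, the total variation is trivially at most $\beta$. In both cases (6) follows.

*(a)* Fix $\theta\in\Theta$. At most $e^{Dx}$ net points lie within $xr$ of $\theta$, and each has $Th^2\le Dx^2$. Lemmas 5 and 6 and a union bound give
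$$\mathbb P_\theta\{|\Delta(\hat\theta)-\Delta(\theta)|>3D\varepsilon x^2\}\le e^{-cDx^2}+2e^{Dx+Dx^2-3Dx^2}\le Ce^{-cx^2}.$$
Integrate this over the prior. The pairs $(\theta^*,y)$ and $(\theta',y)$ have the same law, and $\hat\theta$ depends only on $y$. Hence the bound applies to both terms in
$$|X|\le|\Delta(\theta')-\Delta(\hat\theta)|+|\Delta(\hat\theta)-\Delta(\theta^*)|,$$
which proves (8).

*(b)* Let $\eta=e^{-x^2}$ and $U=\{\mathrm{KL}_\ell(\theta^*,\cdot)\le\eta^2/T\}$. Condition (7) forces $\pi(U)>0$. Put $Z=\int p_\theta(y)\,\pi(d\theta)/p_{\theta^*}(y)$, and define
$$E_1=\{Z\ge\pi(U)/2\},\qquad E_2=\{h(\hat\theta,\theta^*)\le xr\}.$$
By Theorem 2 and Pinsker's inequality, the mixture of $p_\theta$ over $\pi(\cdot\mid U)$ is within $C\eta$ of $p_{\theta^*}$ in total variation. On $E_1^c$ its density is less than $p_{\theta^*}/2$. Hence $\mathbb P(E_1^c)\le C\eta$. Lemma 6 gives $\mathbb P(E_2^c)\le e^{-cx^2}$.

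For any set $\mathcal A$ of pairs $(\theta,y)$, Bayes' formula gives
$$\mathbb P\{(\theta',y)\in\mathcal A,\ E_1\}\le\frac2{\pi(U)}\int\mathbb P_\theta\{(\theta,y)\in\mathcal A\}\,\pi(d\theta).\tag{9}$$
Let $j_0=\lceil C_2x\rceil$ with $C_2\ge2$ large. If $jr<h(\theta,\theta^*)\le(j+1)r$ and $j\ge j_0$, then $E_2$ implies $h(\hat\theta,\theta)>jr/2$. By (7), (9) and Lemma 6,
$$\mathbb P\{h(\theta',\theta^*)>j_0r,\ E_1,\ E_2\}\le2\sum_{j\ge j_0}e^{D(j+1+x^2-cj^2/4)}\le Ce^{-x^2}.$$
By (7), (9) and Lemma 5,
$$\mathbb P\{h(\theta',\theta^*)\le j_0r,\ |X|>4D\varepsilon j_0^2,\ E_1\}\le4e^{D(j_0+x^2+j_0^2-4j_0^2)}\le4e^{-x^2}.$$
Adding the four bounds proves (8). $\square$

## 5 Example Models

### 5.1 HMMs and LGSSMs

Within the classes of Section 2.1, consider four families:

- (i) HMMs on a fixed finite alphabet;
- (ii) Gaussian HMMs with bounded means and a known common covariance;
- (iii) LGSSMs;
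- (iv) Gaussian HMMs whose means and positive definite covariances range over compact sets.

Call $(\Theta,\pi)$ *standard* if $\Theta$ is a compact full-dimensional polytope in the free parameters and $\pi$ has a density bounded above and away from zero. For HMMs we also require the transition probabilities, and in (i) the emission probabilities, to be positive on $\Theta$. Such a set may contain parameters with duplicated states or unobservable coordinates.

**Corollary 1.** *For all $T\ge\ell$ and every prior, the prior-averaged error in (6) is at most $C'\rho^B$ in cases (i)–(iii), and at most $C'\rho^B\log T$ in case (iv). Here $C'$ depends only on the family. If $(\Theta,\pi)$ is standard, the same bounds hold at every $\theta^*\in\Theta$, with $C'$ depending also on $\theta^*$ and $(\Theta,\pi)$.*

**Proof.** Suppose $h$ is comparable to the Euclidean distance between the images of parameters in some $\mathbb R^N$. A maximal $r$-separated set then has at most $(C'x)^N$ points in a ball of radius $xr$. So (5) holds for every sufficiently large constant $D$.

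In case (i), use the vector $(\sqrt{p_\theta(w)})_{|w|=\ell}$. In case (iii), use the covariance matrix of $y_{1:\ell}$. In case (ii), the whitened window law is a standard Gaussian location mixture with at most $k=K^\ell$ atoms in a bounded set. For two such mixtures, both $h^2$ and the relative entropy are comparable to the squared Euclidean distance between the moments of the mixing measures up to order $2k-1$ [12].

In case (iv), the window law is Lipschitz in total variation as a function of the parameters. An $r$-net with $r\ge T^{-1/2}$ therefore needs at most $T^{C'}$ points, and any $D\ge C'\log T$ satisfies (5).

It remains to check (7) for standard $(\Theta,\pi)$. In cases (i)–(iii), both $h(\theta^*,\cdot)^2$ and $\mathrm{KL}_\ell(\theta^*,\cdot)$ are comparable to a function $f$ that is analytic near $\Theta$. Take for $f$ the sum of squared differences of word probabilities, moments or covariances, respectively. For a nonnegative analytic function with a zero in $\Theta$, resolution of singularities gives [22, Section 7.1]
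$$\operatorname{vol}\{\theta\in\Theta:f\le t\}\asymp t^\lambda(\log(1/t))^{\mathsf m-1}\qquad(t\to0)\tag{10}$$
for some $\lambda\ge0$ and integer $\mathsf m\ge1$. The ratio of the two prior masses in (7) is therefore at most $C'(Dx^2/\eta^2)^\lambda$. This gives (7) for a large constant $D$.

In case (iv), comparison with the complete-data laws gives $\mathrm{KL}_\ell(\theta^*,\theta)\le C'|\theta-\theta^*|^2$. The mass on the right of (7) is then at least a constant times $(\eta/\sqrt T)^{\dim\Theta}$, so $D=C'\log T$ suffices. $\square$

The same estimates carry Watanabe's expansion of the marginal likelihood [22] from independent samples to a single dependent series.

**Corollary 2.** *In cases (i)–(iii), let $(\Theta,\pi)$ be standard and $y\sim p_{\theta^*}$ with $\theta^*\in\Theta$. With $\lambda$ and $\mathsf m$ from (10),*
$$\log\int p_\theta(y)\,\pi(d\theta)=\log p_{\theta^*}(y)-\lambda\log T+(\mathsf m-1)\log\log T+O_P(1).$$

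**Proof.** Use the notation of the proof of Theorem 1(b), with $D$ constant, and put $V=\pi\{\mathrm{KL}_\ell(\theta^*,\cdot)\le1/T\}$. On $E_1$, condition (7) gives $Z\ge e^{-D}\eta^DV/2$. The same decomposition into shells, using (7) with $\eta=1$, gives
$$\mathbb E[Z1_{E_2}]=\int\mathbb P_\theta(E_2)\,\pi(d\theta)\le C(x,D)V.$$
The probabilities of $E_1$ and $E_2$ tend to one as $x\to\infty$, uniformly in $T$. So $\log(Z/V)=O_P(1)$, and (10) completes the proof. $\square$

### 5.2 A Model Where the Two-Sided Estimator Needs a Growing Buffer

Fix $a,b>0$ with $a+b<1$, and put the uniform prior on $\theta\in[0,b]$. The latent state is $z_t=(y_t,s_t)\in\{\pm1\}^2$, and its first coordinate is observed. The $y_t$ are independent fair signs. The $s_t$ are generated backwards in time, with conditional mean $as_{t+1}+\theta y_t$. The backward kernel and stationary law are
$$\Pi^{\leftarrow}(z',z)=\tfrac14(1+ass'+\theta ys),\qquad \mu(z)=\tfrac14(1+\theta ys).$$
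The forward kernel $\Pi(z,z')=\mu(z')\Pi^{\leftarrow}(z',z)/\mu(z)$ satisfies (1) for some $\kappa$. The law of $y$ does not depend on $\theta$, so $\tilde\pi_T=\pi_T=\pi$ for every $B$.

Let $\pi_T^\circ$ be the stationary law of the Langevin diffusion on $[0,b]$, reflected at the ends, whose drift is the average of (2) over $\mathcal S$.

**Theorem 3.** *In this model, fix $S$ and let $T\to\infty$ through multiples of $S$, with $B=B(T)\ge1$. In probability,*
$$\|\pi_T^\circ-\pi_T\|_{TV}\to\begin{cases}1&\text{if }Ta^{2B}\to\infty,\\0&\text{if }Ta^{2B}\to0.\end{cases}$$

**Proof.** Let $\psi(z)=\partial_\theta\log\mu(z)=(ys-\theta)/(1-\theta^2)$. The complete-data score at time $t$ is
$$\psi(z_t)-\psi(z_{t-1})+\partial_\theta\log\Pi^{\leftarrow}(z_t,z_{t-1}).$$
The last term has mean zero given $z_t$ and all observations. Hence the sum in (2) telescopes.

If $t\in\mathcal S^*$ and $e=\max\mathcal S^*$, then $\mathbb E_\theta[s_t\mid y_{\mathcal S^*}]=\theta\sum_{j=0}^{e-t}a^jy_{t+j}$. Therefore
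$$\mathbb E_\theta[\psi(z_t)\mid y_{\mathcal S^*}]=\frac\theta{1-\theta^2}\sum_{j=1}^{e-t}a^jy_ty_{t+j}.$$
The corresponding expectation is zero at $t=0$ and at $t=T$. Adding over the subsequences, the drift equals $W\theta/(1-\theta^2)$, where
$$W=-\sum_{t\in\{S,2S,\dots,T-S\}}\ \sum_{j=B+1}^{B+S}a^jy_ty_{t+j}1\{t+j\le T\}.$$
So $\pi_T^\circ$ has density proportional to $(1-\theta^2)^{-W/2}$.

Each time point is the larger index of at most one product in $W$. The products are therefore independent fair signs. If $Ta^{2B}\to0$, then $\mathbb EW^2\to0$, which gives the second limit. If $Ta^{2B}\to\infty$, then $\mathbb EW^2\to\infty$ with bounded summands, and the central limit theorem gives $|W|\to\infty$ in probability. Then $\pi_T^\circ$ concentrates near an endpoint, while $\pi_T$ is uniform. $\square$

## 6 Conclusions

For well-specified, strongly mixing HMMs and uniformly stable LGSSMs, conditioning on a left buffer changes the posterior by at most $CD\rho^B$ in expectation. The series length enters only through the metric dimension $D$. The reason is that two models which are hard to distinguish make nearly the same truncation error, and the common part cancels on normalization. The two-sided estimator does not always have this property.

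The bounds concern the target of the sampler and say nothing about its mixing in $\theta$. Their constants grow rapidly with the number of states, so they give the scaling of $B$ rather than a practical value. Misspecified data, autoregressive HMMs and switching linear dynamical systems are not covered.

# Supplement

## A Proof of Lemmas in Section 4.1

**Proof of Lemma 1.** Let
$$\alpha=\sup_w\frac{|F(w)|}{G(w)(1+|w|)^\gamma}<\infty,\qquad \alpha_0=\sup_{|v|<n}\frac{|F(v)|}{G(v)}.$$
Suppose $\alpha>\alpha_0$. Choose $w$ at which the first ratio exceeds $\max(\alpha/2,\alpha_0)$. Its length $m$ is at least $n$.

Put $s=\lfloor m/n\rfloor$. For $i=0,\dots,n$, split $w=u_iv_i$ with $|u_i|=is$. Set $x_{ij}=(i-j)s/(1+m)$, so that $1+|u_iv_j|=(1+m)(1+x_{ij})$. Since $ns<1+m\le2ns$, we have $1/(2n)\le|x_{ij}|<1$ for $i\ne j$. Define
$$N_{ij}=\frac{F(u_iv_j)\,e^{-\gamma x_{ij}}}{G(u_i)G(v_j)\,\alpha(1+m)^\gamma}.$$
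This $(n+1)\times(n+1)$ matrix is obtained from $(F(u_iv_j))$ by scaling rows and columns. Its rank is at most $n$, so it is singular.

On the other hand, $|N_{ii}|>1/(2\Lambda)$. Since $(1+x)e^{-x}\le e^{-x^2/4}$ on $(-1,1)$, for $i\ne j$ we have
$$|N_{ij}|\le\Lambda\big((1+x_{ij})e^{-x_{ij}}\big)^\gamma\le\Lambda e^{-\gamma/(16n^2)}=\frac1{2n\Lambda}.$$
The matrix is strictly diagonally dominant, hence invertible. This contradiction gives $\alpha\le\alpha_0$. $\square$

**Proof of Lemma 2.** Assume $m\ge1$, and put $d=\max_{j<n}\|F\|_{L^2(\nu^{\otimes j})}$. Let $f=(f_i)$ be an orthonormal basis for the span of the entries of $A(\cdot)$ in $L^2(\nu)$. After discarding a $\nu$-null set, $A(y)=\sum_if_i(y)A_i$ for fixed matrices $A_i$. Put $L(y)=|f(y)|$, so that $\int L^2d\nu\le n^2$.

Extend $F$ and $G$ to words whose letters are probability measures, by integrating against the product measure. This preserves the rank of $F$, all assumed inequalities for $G$, and the boundedness of $F/G$. Changing one letter changes $G$ by a factor of at most $\Lambda^6$. Also $G(v)\ge\Lambda^{-2n}$ for $|v|<n$. Orthonormality and Cauchy–Schwarz give
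$$|F(\lambda_1\cdots\lambda_j)|\le\|F\|_{L^2(\nu^{\otimes j})}\prod_{i=1}^j\Big|\int f\,d\lambda_i\Big|.$$

Let $L_0=2\Lambda^6\sqrt m$, and take the alphabet consisting of $\nu$ and the measures
$$\lambda_y=t_y\delta_y+(1-t_y)\nu,\qquad t_y=\min(1,L_0/L(y)),$$
where $\delta_y$ is the point mass at $y$. Bessel's inequality gives $|\int f\,d\nu|\le1$. So every letter $\lambda$ has $|\int f\,d\lambda|\le L_0+1$. By Lemma 1, every word of length $m$ over this alphabet satisfies
$$|F|/G\le d':=(1+m)^\gamma\Lambda^{2n}(L_0+1)^nd.$$

Now take a word $y_1\cdots y_m$ over $\mathcal Y$. If $L(y_i)\le L_0$, then $\delta_{y_i}=\lambda_{y_i}$. Otherwise $\delta_{y_i}$ is a linear combination of $\lambda_{y_i}$ and $\nu$, with coefficients of total absolute value at most $2L(y_i)/L_0$. Expanding $F$ multilinearly, and accounting for the change in $G$ at each replaced letter,
$$\frac{|F(y_1\cdots y_m)|}{G(y_1\cdots y_m)}\le d'\prod_{i:L(y_i)>L_0}\frac{2\Lambda^6L(y_i)}{L_0}\le d'\prod_{i=1}^m\Big(1+\frac{L(y_i)^2}m\Big)^{1/2}.$$
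By successive conditioning, the square of the last product has $P$-expectation at most $(1+\kappa n^2/m)^m\le e^{\kappa n^2}$. $\square$

## B Proof of Lemmas in Section 4.2 for HMMs

**Proof of Lemma 3.** Put $\rho_0=1-\kappa^{-2}$. Let $\nu$ be the law of one observation under $\theta$. Primes refer to $\theta'$.

*Step 1: a bounded matrix representation.* Let $M(z,z')=\Pi(z,z')/\mu(z')$, taken to be $1$ if $\mu(z')=0$. Its entries lie in $[1/\kappa,\kappa]$, and $M\mu=\mathbf 1$. Let $e(y)$ be the probability vector with entries $\mu(z)g_z(y)/p_\theta(y)$. Then
$$\chi(y_1\cdots y_m):=\frac{p_\theta(y_{1:m})}{\prod_ip_\theta(y_i)}=\mathbf 1^\top\prod_{i=1}^m\big[\operatorname{diag}(e(y_i))M\big]\,\mu.$$
The function $\chi$ equals one on the empty word and on single letters. Bounding the entries of the factor $M$ between two subwords shows that it is $\kappa$-multiplicative. In particular $\kappa^{-|w|}\le\chi(w)\le\kappa^{|w|}$. Moreover, under $\theta$ the conditional law of each observation given the preceding ones is at most $\kappa\nu$.

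*Step 2: short words.* For $j\le\ell$ we have the identity
$$(\sqrt\chi-\sqrt{\chi'})\prod_i\sqrt{p_\theta(y_i)}=\sqrt{p_\theta(y_{1:j})}-\sqrt{p_{\theta'}(y_{1:j})}+\sqrt{\chi'}\Big(\prod_i\sqrt{p_{\theta'}(y_i)}-\prod_i\sqrt{p_\theta(y_i)}\Big).$$
Hellinger distance decreases under marginalization, and its square is subadditive over products. So the right side has $L^2$ norm at most $Ch$, and $\|\chi-\chi'\|_{L^2(\nu^{\otimes j})}\le Ch$ for $j\le2K-1$.

Apply Lemma 2 with $F=\chi-\chi'$, $n=2K$, $G(w)=\kappa^{|w|}$ and $P=\nu^{\otimes j}$. This gives
$$\|\chi-\chi'\|_{L^2(\nu^{\otimes j})}\le Ch\qquad\text{for }j\le2K^4+1.\tag{11}$$

*Step 3: ordinary forgetting.* Write $y_{-k:0}=aub$, with single letters $a,b$ and $|u|=k-1$. Then
$$e^{\delta_k^\theta}=\frac{\chi(aub)\chi(u)}{\chi(au)\chi(ub)}\in[\kappa^{-2},\kappa^2].$$
For $k\ge2$, this equals $\mathbb E[\varphi\psi]/(\mathbb E\varphi\,\mathbb E\psi)$ under the law of the latent chain on $u$ given $u$. Here $\varphi$ is $e(a)^\top M$ evaluated at the first state, and $\psi$ is $Me(b)$ evaluated at the last. Both lie in $[1/\kappa,\kappa]$.

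Each transition of this conditional chain is proportional to $M(z,z')\beta(z')$ for some nonnegative $\beta$. It therefore satisfies Doeblin's condition with constant $\kappa^{-2}$, as in [9]. Hence $|e^{\delta_k^\theta}-1|\le C\rho_0^k$, and likewise for $\theta'$. This proves the first bound.

*Step 4: the mean square.* Fix $a,b$, and define
$$F(u)=\chi(aub)\chi(u)\chi'(au)\chi'(ub)-\chi'(aub)\chi'(u)\chi(au)\chi(ub),$$
$$G(u)=\rho_0^{|u|}\chi(au)\chi(ub)\chi'(au)\chi'(ub).$$
Taking Kronecker products and a direct sum puts $F$ in the form of Lemma 2 with $n=2K^4$. The function $G$ satisfies its assumptions with $\Lambda=\kappa^8$. By Step 3,
$$F/G=\rho_0^{-|u|}\big(e^{\delta_k^\theta}-e^{\delta_k^{\theta'}}\big)$$
is bounded over all words $u$.

Apply Lemma 2 with $P$ the law of $u$ under $\theta$. Square the result and integrate over $a,b$ against $\nu\otimes\nu$. By (11), the integrated terms for short words are at most $Ch^2$. Since $\chi(aub)\le\kappa^2\chi(u)$, the law of $aub$ under $\theta$ is at most $\kappa^2\,\nu\otimes P\otimes\nu$. We obtain
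$$(\mathbb E_\theta v_k^2)^{1/2}\le Ck^{\gamma+n}\rho_0^kh\le C\rho^kh.$$

*Step 5: the mean.* All expectations and norms are now under $\theta$. Put
$$\xi_k=\log\frac{p_{\theta'}(y_0\mid y_{-k:-1})}{p_\theta(y_0\mid y_{-k:-1})}=\xi_0+v_1+\dots+v_k.$$
Both conditional densities are positive, so $\mathbb Ee^{\xi_k}=1$. The sum of the $v_j$ is uniformly bounded and has $L^2$ norm at most $Ch$. Also $\|e^{\xi_0/2}-1\|_2\le h$. Hence $\zeta=e^{\xi_{k-1}/2}-1$ satisfies $\|\zeta\|_2\le Ch$.

From $\mathbb E[e^{\xi_{k-1}}(e^{v_k}-1)]=0$ we get
$$\mathbb Ev_k=-\mathbb E[e^{v_k}-1-v_k]-\mathbb E[(2\zeta+\zeta^2)(e^{v_k}-1)].$$
The absolute value is at most $C(\|v_k\|_2^2+\|\zeta\|_2\|v_k\|_2+\|\zeta\|_2^2\|v_k\|_\infty)\le C\rho^kh^2$. $\square$

The remaining proofs use a Bernstein inequality, obtained from the standard martingale decomposition.

**Lemma 7.** *Let $f$ be a function of $m$ consecutive observations of an HMM, with $|f|\le b$. Let $f_1,\dots,f_N$ be its values on $N$ distinct windows. For $|\lambda|\le c/(mb)$,*
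$$\log\mathbb E\exp\Big(\lambda\sum_i(f_i-\mathbb Ef)\Big)\le C\lambda^2mN\,\mathbb Ef^2.$$

**Proof.** Center $f$ and put $s^2=\mathbb Ef^2$. Suppose first that the windows are disjoint and in increasing order. Let $\mathcal F_i$ be generated by all states and observations up to the end of window $i$, with $\mathcal F_0$ trivial.

Given $\mathcal F_i$ with $i\ge1$, the first state $z'$ of window $j>i$ has density $\Pi^g(z,z')/\mu(z')$ with respect to $\mu$. Here $z$ is the last state of window $i$, and $g\ge j-i$. By (1), this density is at most $\kappa$ and is within $\kappa(1-1/\kappa)^{g-1}$ of one. Hence $r_i=\sum_{j>i}\mathbb E[f_j\mid\mathcal F_i]$ satisfies $|r_i|\le Cs$, with $r_0=r_N=0$.

The variables $d_i=f_i+r_i-r_{i-1}$ are martingale differences with sum $\sum_if_i$. They satisfy $|d_i|\le Cb$ and $\mathbb E[d_i^2\mid\mathcal F_{i-1}]\le Cs^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives the bound $C\lambda^2Ns^2$ for $|\lambda|\le c/b$.

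In general, split the windows into $m$ classes by starting time modulo $m$, and apply Hölder's inequality. $\square$

**Proof of Lemma 5.** By (4),
$$\Delta(\theta')-\Delta(\theta)=-\sum_{k>B}X_k,\qquad X_k=\sum_{t:\,k_t<k<t}v_k(y_{t-k:t}).$$
Apply Lemma 3 with a rate $\rho_1\in(\rho_0,\rho)$, and put $\varepsilon_k=C_1\rho^k$. For $C_1$ large, Lemma 7 applies with $\lambda=\pm1/\varepsilon_k$ and gives
$$\log\mathbb E_\theta e^{\pm X_k/\varepsilon_k}\le CTh^2\Big(\frac{\rho_1^k}{\varepsilon_k}+\frac{(k+1)\rho_1^{2k}}{\varepsilon_k^2}\Big)\le Th^2.$$
Let $\varepsilon=\sum_{k>B}\varepsilon_k$. Then $\sum_kX_k/\varepsilon$ is a convex combination of the $X_k/\varepsilon_k$. Convexity and $e^{|x|}\le e^x+e^{-x}$ finish the proof. $\square$

**Proof of Lemma 6.** Take $\theta_0,\theta_1$ at distance $h>0$, with window densities $p_0,p_1$. Put
$$\psi=\frac{p_1-p_0}{p_1+p_0},\qquad \tau=\int\frac{(p_1-p_0)^2}{p_1+p_0}\ge h^2.$$
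Then $|\psi|\le1$, $\mathbb E_{\theta_1}\psi=-\mathbb E_{\theta_0}\psi=\tau/2$ and $\mathbb E_{\theta_i}\psi^2\le\tau$. If $h(\theta,\theta_i)\le h/10$, the triangle and Cauchy–Schwarz inequalities give
$$(\mathbb E_\theta\psi^2)^{1/2}\le1.1\sqrt\tau,\qquad|\mathbb E_\theta\psi-\mathbb E_{\theta_i}\psi|\le\tfrac h{10}\cdot2.1\sqrt\tau\le\tau/4.$$
Let $\Psi$ be the sum of $\psi$ over all $N=T-\ell+1\ge T/\ell$ windows. Say that $\theta_1$ beats $\theta_0$ if $\Psi>0$, breaking ties by a fixed order. By Lemma 7, $\theta_i$ loses with probability at most $e^{-cTh^2}$ under every such $\theta$.

Following [7], let $\Phi(\theta_0)$ be the largest distance from $\theta_0\in\mathcal N$ to a net point that beats it, or zero if there is none. Let $\hat\theta$ minimize $\Phi$. One of any two distinct points beats the other, so $h(\hat\theta,\theta_0)\le\Phi(\theta_0)$ for every $\theta_0\in\mathcal N$. Take $\theta_0$ within $r$ of $\theta$. For $x\ge11$, (5) gives
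$$\mathbb P_\theta\{h(\hat\theta,\theta)>xr\}\le\mathbb P_\theta\{\Phi(\theta_0)>(x-1)r\}\le\sum_{j\ge\lfloor x\rfloor-1}e^{D(j+2)-cDj^2}.$$
For large $x_0$ this proves the first claim.

For the second, the variational formula for relative entropy and Lemma 7 give
$$\mathrm{KL}_T(\theta_1,\theta_0)\ge\lambda\mathbb E_{\theta_1}\Psi-\log\mathbb E_{\theta_0}e^{\lambda\Psi}\ge(\lambda-C\lambda^2)N\tau.$$
Choose $\lambda$ to be a small positive constant. $\square$

## C Proof of Lemmas in Section 4.2 for LGSSMs

Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $y_{1:T}$ under $\theta$ and $\theta'$. Their eigenvalues lie in $[1/\kappa,C]$. The Gaussian formulas for relative entropy and Hellinger distance therefore give
$$\mathrm{KL}_T\asymp\|\Sigma-\Sigma'\|_F^2,\qquad h\asymp\max_{0\le k\le2n}\|\Gamma_k^\theta-\Gamma_k^{\theta'}\|.\tag{12}$$
By diagonalization, any real symmetric $E$ with $|\lambda|\,\|E\|_2\le c$ satisfies
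$$\log\mathbb E_\theta\exp\big(\lambda(y^\top Ey-\mathbb E_\theta y^\top Ey)\big)\le C\lambda^2T\|E\|_2^2.\tag{13}$$

**Proof of Lemma 4.** For $k\ge1$ we have $\Gamma_k=HA^kVH^\top$, with $V$ the stationary state covariance. Put $a=1-1/\kappa$. Each entry of $k\mapsto\Gamma_{k+1}^\theta-\Gamma_{k+1}^{\theta'}$ has rank at most $2n$ on a one-letter alphabet, and is $O(a^k)$. Lemma 1 with $G(k)=a^k$, together with (12), gives the first claim for any $a_1\in(a,1)$.

It follows that $\|\Sigma-\Sigma'\|_F^2\le CTh^2$. The reverse inequality holds because each lag $k\le2n$ occurs at least $T/\ell$ times. $\square$

**Proof of Lemma 5.** If $h=0$, the two laws agree by Lemma 4 and there is nothing to prove. Otherwise put $\Sigma_s=\Sigma+s(\Sigma'-\Sigma)$ for complex $s$ within distance $c/h$ of $[0,1]$. By Lemma 4, its Hermitian part is at least $I/(2\kappa)$, and its $(i,j)$ block has norm at most $Ca_1^{|i-j|}$.

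For an interval $\mathcal I$, let $\Omega^{\mathcal I}$ be the inverse of the restriction of $\Sigma_s$ to $\mathcal I$. We use the Combes–Thomas argument [11]. Choose a small constant $\beta>0$ with $e^{-\beta}>a_1$. Conjugation by $\operatorname{diag}(e^{\pm\beta t})$ then changes the restricted matrix by at most $1/(4\kappa)$ in norm. Hence
$$\|\Omega^{\mathcal I}_{ij}\|\le4\kappa e^{-\beta|i-j|}.$$
The Hermitian part of $\Omega^{\mathcal I}$ is also bounded below by a positive constant.

For real $s$, with $t=\max\mathcal I$ and $\Omega=\Omega^{\mathcal I}$, the conditional log density of $y_t$ given the rest of $y_{\mathcal I}$ is
$$-\tfrac12(\Omega y)_t^\top\Omega_{tt}^{-1}(\Omega y)_t+\tfrac12\operatorname{tr}\log\Omega_{tt}+\text{const}.\tag{14}$$
This expression is analytic in $s$ on the complex region above.

Let $\mathcal I\subset\mathcal I'$ both end at $t$, with $|\mathcal I|>B$. Extending rows by zero,
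$$\Omega^{\mathcal I}_{t,\cdot}-\Omega^{\mathcal I'}_{t,\cdot}=\Omega^{\mathcal I}_{t,\mathcal I}\,(\Sigma_s)_{\mathcal I,\mathcal I'\setminus\mathcal I}\,\Omega^{\mathcal I'}_{\mathcal I'\setminus\mathcal I,\cdot}.$$
This has norm at most $Ce^{-\beta B}$. Its block at $t-j$ is also at most $Ce^{-\beta j}$, and so is at most $Ce^{-\beta(B+j)/2}$.

Put $\rho=e^{-\beta/2}$. Summing the differences of (14) over $t$ gives, for the covariance $\Sigma_s$,
$$\Delta(s)=y^\top E_sy+e_s,\qquad\|E_s\|_2\le C\rho^B,\qquad|e_s|\le CT\rho^B,$$
with $E_s$ and $e_s$ analytic. Cauchy's estimates give $\|E_1-E_0\|_2\le C\rho^Bh$. They also show that $\phi(s)=\mathbb E_\theta\Delta(s)$ satisfies $|\phi''|\le CT\rho^Bh^2$ on $[0,1]$.

Every conditional score has mean zero at the true law, so $\phi'(0)=0$. Therefore $|\phi(1)-\phi(0)|\le CT\rho^Bh^2$. Apply (13) to $E_1-E_0$ with $\lambda=\pm1/\varepsilon$, where $\varepsilon=C_1\rho^B$ and $C_1$ is large. $\square$

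**Proof of Lemma 6.** Let $\hat\Gamma$ collect the unbiased sample autocovariances at lags $0,\dots,2n$. By (13),
$$\mathbb P_\theta\{\|\hat\Gamma-\Gamma^\theta\|>u\}\le Ce^{-cT\min(u^2,u)}.$$
Let $\hat\theta$ be the net point whose autocovariances at these lags are closest to $\hat\Gamma$. By (12), $h(\hat\theta,\theta)\le C\|\hat\Gamma-\Gamma^\theta\|+Cr$. This gives the claim for large $x_0$ when $xr\le\sqrt2$. When $xr>\sqrt2$, the event in question is empty. $\square$
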